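\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\begin{document}
\title{Cyclic costs with equal marginals:\\
an arithmetic criterion for Monge solutions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider multi-marginal optimal transport for the cost
$\sum_{k=1}^{m-1}|x_k-x_{k+1}|^2+|x_m-Fx_1|^2$, where $m\ge4$, $F$ is a
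rotation of $\R^n$ without eigenvalue $-1$, and all marginals equal one
compactly supported $F$-invariant measure. Pass and Vargas-Jim\'enez found
non-Monge solutions for cyclic costs by letting the marginals differ. We show
that for equal marginals the outcome is decided by a divisibility condition.
Let $p(F)$ be the least positive integer $p$ for which $2\pi p$ is an integer
combination of the rotation angles of $F$, or $0$ if there is none. If $m$
divides $p(F)$, the solution is always unique and of Monge type. Otherwise,
for every $N$ there is a smooth, connected, $F$-invariant domain, depending on
$F$, $m$ and $N$, whose uniform measure admits no solution concentrated on $N$
graphs. In particular, the time discretized incompressible Euler problem can
have no Monge solution when the final map is an arbitrarily small rotation.
\end{abstract}

\section{INTRODUCTION}

Given compactly supported Borel probability measures $\mu_1,\dots,\mu_m$ on
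$\R^n$, write $\Pi(\mu_1,\dots,\mu_m)$ for the set of measures on $(\R^n)^m$
having them as marginals. The multi-marginal Kantorovich problem for a
continuous cost $c$ is
\begin{equation}\label{KP}
\min\Big\{\int c(x_1,\dots,x_m)\,d\gamma:\ \gamma\in\Pi(\mu_1,\dots,\mu_m)\Big\}.
\tag{KP}
\end{equation}
By a \emph{graph} we always mean the graph of a Borel map
$x_1\mapsto(x_2,\dots,x_m)$. A \emph{Monge solution} is a solution of
\eqref{KP} concentrated on a single graph.

For $m\ge3$, the existence of Monge solutions depends delicately on the cost.
Positive results for absolutely continuous marginals include the theorem of
Gangbo and \'Swi\k{e}ch \cite{GS}, the twist on splitting sets criterion of Kim
and Pass \cite{KP}, and the extensions in \cite{PV2,PV3}. On the negative side,
Moameni and Pass \cite{MP} give unique solutions lying on two graphs. Examples
with equal marginals and no Monge solution are known for the repulsive harmonic
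cost \cite{GKR}, a Frenkel--Kontorova cost \cite{Fr} and the Coulomb cost
\cite{Coul}.

Our subject is the cyclic cost
\begin{equation}\label{cost}
c(x_1,\dots,x_m)=\sum_{k=1}^{m-1}|x_k-x_{k+1}|^2+|x_m-F(x_1)|^2 .
\end{equation}
It comes from fluid mechanics. If every marginal is the uniform measure on a
domain $D$ and $F$ preserves this measure, then \eqref{KP} is Brenier's least
action principle for an incompressible fluid \cite{Br} with $m$ time steps.
Pass and Vargas-Jim\'enez \cite{PV1} proved that the solution is unique and of
Monge type when $m=4$, $F$ is a positive multiple of the identity and
$\mu_1,\mu_4$ are absolutely continuous. In the plane they also constructed
solutions with three dimensional support, for $m\ge5$ and $F=I$, and for $m=4$
and a class of linear maps containing all nontrivial rotations. They contrast
these examples with the theorem of Ebin and Marsden \cite{EM} on maps near the
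identity, but point out that their marginals are allowed to differ. The
examples thus lie outside the incompressible setting. They also leave open
whether some other solution is of Monge type.

We determine exactly when the failure persists for equal marginals, for
$m\ge4$ and every rotation $F$ without eigenvalue $-1$. Let
$\theta_1,\dots,\theta_l\in(0,\pi)$ be the rotation angles, and define the
integer $p(F)\ge0$ by
\begin{equation}\label{pF}
(\Z\theta_1+\dots+\Z\theta_l)\cap2\pi\Z=2\pi p(F)\,\Z .
\end{equation}
If $m$ divides $p(F)$, then for every $F$-invariant marginal the only solution
is a rotation at constant speed (Theorem \ref{thm:monge}). Our main result is
the converse, in a strong form (Theorem \ref{thm:main}). If $m$ does not divide
$p(F)$, then for each $N$ one can remove an arbitrarily small obstacle from the
unit ball so that the remaining domain is smooth, connected and $F$-invariant,
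and no solution for its uniform measure lies on $N$ graphs. The same failure
occurs for a smooth positive invariant density on the whole ball.

In the plane, the bad angles in $(0,\pi)$ are therefore the numbers $2\pi p/q$,
in lowest terms, whose numerator $p$ is not a multiple of $m$. They accumulate
at $0$. So the four marginal theorem of \cite{PV1} extends to no neighbourhood
of the identity, even if one allows only rotations and uniform marginals on a
smooth connected domain, and asks only for one solution on a bounded number of
graphs. Our domains depend on $F$, $m$ and $N$ and are not convex. We make no
claim about maps close to the identity on a domain fixed in advance.

The construction starts from separated clusters, one of which feeds several
branches. This device, and the use of a symmetry of the cost to make the
marginals equal, appear in the work of Gerolin, Kausamo and Rajala \cite{GKR}.
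Two further difficulties arise here. First, the cost is attractive, so
particles would rather stay in one cluster than visit all of them in turn. We
use an integer relation among the angles to force the visits, together with a
variant of the matrix argument of \cite[Section 4.2]{PV1}. Second, once the
clusters are joined into a connected domain, the solutions are no longer
explicit. We handle this by a second order obstruction which survives the
addition of a small mass. It turns weak information on the Hessians of the
potentials into pointwise information, in the spirit of the stability theorem
of De Philippis and Figalli \cite{DF}.

Section 2 fixes notation and states the standard results we use. Section 3
treats the case in which $m$ divides $p(F)$, and Section 4 contains the
construction for the remaining case.

\section{DEFINITIONS AND PRELIMINARIES}

Throughout, $F$ is an orthogonal map of $\R^n$ without eigenvalue $-1$. We
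choose orthonormal coordinates $\R^n=\C^l\times\R^{n-2l}$ in which
\[
F=\operatorname{diag}(e^{i\theta_1},\dots,e^{i\theta_l},I),\qquad
0<\theta_j<\pi,
\]
and set $R=\operatorname{diag}(e^{i\theta_1/m},\dots,e^{i\theta_l/m},I)$, so
that $R^m=F$. A dot denotes the real inner product, and $|Y|$ the Lebesgue
measure of a set $Y$. A \emph{solution for $\mu$} is a solution of \eqref{KP}
with cost \eqref{cost} and $\mu_1=\dots=\mu_m=\mu$. The total mass of $\mu$ is
irrelevant, so we allow any finite positive mass.

\begin{definition}
A \emph{path} is a point $x=(x_1,\dots,x_m)\in(\R^n)^m$, extended to all
$k\in\Z$ by $x_{k+m}=Fx_k$. Its \emph{shift by $j$} is the path $(x_{k+j})_k$.
\end{definition}

Since $c(x)=2\sum_{k=1}^m|x_k|^2-2b(x)$, where
\[
b(x)=\sum_{k=1}^m x_k\cdot x_{k+1},
\]
solving \eqref{KP} amounts to maximizing $\int b\,d\gamma$. We use duality in
the following form \cite{Ke}, \cite[Theorem 2.1]{PV1}. The potentials are convex
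because they can be taken $b$-conjugate and $b$ is affine in each variable.

\begin{theorem}\label{thm:dual}
Let $X$ be a closed ball whose interior contains $\operatorname{spt}\mu$. There
are convex functions $u_1,\dots,u_m$ on $X$ with $\sum_ku_k(x_k)\ge b(x)$ on
$X^m$, and with equality on the support of every solution for $\mu$. On that
support, consequently,
\begin{equation}\label{EL}
x_{k-1}+x_{k+1}\in\partial u_k(x_k),\qquad 1\le k\le m .
\end{equation}
\end{theorem}

We also need Alexandrov's theorem \cite[Theorem 14.25]{Vi}.

\begin{theorem}\label{thm:alex}
Let $u$ be convex on an open ball. At almost every point $x$, the function $u$
has a second order Taylor expansion, and every element of $\partial u(x+\xi)$
equals $\nabla u(x)+\nabla^2u(x)\xi+o(|\xi|)$. The matrix $\nabla^2u$ is the
density of the absolutely continuous part of the distributional Hessian, which
is a positive semidefinite matrix valued measure.
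\end{theorem}

Finally, we pass to a rotating frame. For a path $x$, the sequence
$y_k=R^{1-k}x_k$ is $m$-periodic, and
\begin{equation}\label{Q}
\sum_{k=1}^m x_k\cdot Rx_k-b(x)=Q(y):=\sum_{k=1}^m
\big(y_k\cdot Ry_k-y_k\cdot Ry_{k+1}\big).
\end{equation}

\begin{lemma}\label{lem:Q}
The quadratic form $Q$ is nonnegative and vanishes exactly on constant
sequences. Hence it is unchanged by adding a constant sequence, and
$Q(y)\ge c_0\max_{j,k}|y_j-y_k|^2$ for some $c_0>0$.
\end{lemma}

\begin{proof}
It suffices to treat one complex coordinate, on which $R=e^{i\alpha}$ with
$0\le\alpha<\pi/m$; the case $\alpha=0$ covers the real coordinates. Writing
$y_k=\sum_{j=0}^{m-1}\hat y_je^{2\pi ijk/m}$, we find
\[
Q(y)=2m\sum_{j=0}^{m-1}\sin\Big(\frac{\pi j}{m}\Big)
\sin\Big(\alpha+\frac{\pi j}{m}\Big)|\hat y_j|^2 .
\]
The coefficient is zero for $j=0$ and positive for $1\le j\le m-1$.
\end{proof}

\section{MONGE SOLUTIONS}

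The positive result combines Kronecker's theorem with a discrete version of
Brenier's argument for the optimality of slow rotations \cite{Br}.

\begin{theorem}\label{thm:monge}
Let $F$ be an orthogonal map without eigenvalue $-1$, and suppose that $m\ge2$
divides $p(F)$. For every compactly supported $F$-invariant measure $\mu$, the
only solution for $\mu$ is $(I,R,\dots,R^{m-1})_\sharp\mu$.
\end{theorem}

\begin{proof}
Kronecker's theorem states that $(e^{i\varphi_j})_j$ is in the closure of the
group generated by $(e^{i\theta_j})_j$ if and only if every $\nu\in\Z^l$ with
$\sum\nu_j\theta_j\in2\pi\Z$ also satisfies $\sum\nu_j\varphi_j\in2\pi\Z$. For
$\varphi_j=\theta_j/m$, this condition says that $m$ divides $p(F)$. Thus $R$ is
a limit of powers of $F$, and so it preserves $\mu$.

By \eqref{Q}, every $\gamma\in\Pi(\mu,\dots,\mu)$ satisfies
\[
\int b\,d\gamma=m\int x\cdot Rx\,d\mu-\int Q(y)\,d\gamma .
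\]
By Lemma \ref{lem:Q}, the last integral is nonnegative, and it is zero exactly
when $x_k=R^{k-1}x_1$ for $\gamma$-almost every path. The plan with this
property is admissible because $R$ preserves $\mu$.
\end{proof}

\begin{remark}
The theorem applies for all $m$ when $p(F)=0$, which holds for almost every
rotation. The proof also applies to the uniform measure on a ball centred at
the origin, whatever the value of $p(F)$.
\end{remark}

\section{NON-MONGE SOLUTIONS}

We now show that the divisibility condition is necessary.

\begin{theorem}\label{thm:main}
Let $F$ be an orthogonal map without eigenvalue $-1$, and suppose that $m\ge4$
does not divide $p(F)$. For every integer $N\ge1$ and every
$\varepsilon\in(0,1)$ there is a connected open set $D$ with smooth boundary
such that
\[
F(D)=D,\qquad\{\varepsilon\le|x|<1\}\subset D\subset\{|x|<1\},
\]
and no solution for the uniform measure on $D$ is concentrated on a union of
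$N$ graphs. There is also a smooth, positive, $F$-invariant density on the
closed unit ball with the same property.
\end{theorem}

Fix $F$, $m$, $N$ and $\varepsilon$ as in the statement, and put $p=p(F)>0$.
Choose integers $\nu_j$ with
\begin{equation}\label{rel}
\nu_1\theta_1+\dots+\nu_l\theta_l=2\pi p ,
\end{equation}
and relabel so that $\nu_1>0$. Let $s$ be the order of the root of unity
$e^{2\pi ip/m}$. Then $s$ divides $m$, and $s\ge2$ by hypothesis. Write
\[
\theta=\theta_1,\qquad\alpha=\theta/m,\qquad\R^n=\C\times V,\qquad
Q=Q_1+Q_V,
\]
where $\C$ is the first plane and $V$ may be trivial.

\subsection{A planar model.}

In this subsection paths take values in $\C$, so that
$z_{k+m}=e^{i\theta}z_k$. We first find a linear motion which reduces area by
the factor $N+1$ at the times $2,\dots,m$.

\begin{lemma}\label{lem:lin}
There are real numbers $\sigma_1,\dots,\sigma_m$ and a path $\lambda$, with
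$\lambda_1=1$ and $|\lambda_k|^2=1/(N+1)$ for $2\le k\le m$, such that the form
\[
J(\xi)=\sum_{k=1}^m\big(\sigma_k|\xi_k|^2-\xi_k\cdot\xi_{k+1}\big)
\]
is nonnegative on paths and vanishes exactly on the complex multiples of
$\lambda$.
\end{lemma}

\begin{proof}
Let $\rho=(N+1)^{-1/2}$. By continuity there is $\psi\in(0,\pi)$ such that
$\psi'=\arcsin(\rho\sin\psi)$ satisfies $2\psi'+(m-2)\psi=\theta$. Set
$\lambda_1=1$ and $\lambda_k=\rho e^{i(\psi'+(k-2)\psi)}$ for $2\le k\le m$.
Then $\operatorname{Im}(\bar\lambda_k\lambda_{k+1})=\rho^2\sin\psi$ for every
$k$, so the numbers
\[
\sigma_k=\frac{\lambda_{k-1}+\lambda_{k+1}}{2\lambda_k}
\]
are real. The gradient of $J$ vanishes on the multiples of $\lambda$. Hence
$J(\xi)=J(\xi-\xi_1\lambda)$, and it remains to show that $J$ is positive
definite on paths with $\xi_1=\xi_{m+1}=0$.

The arguments of $\lambda_1,\dots,\lambda_{m+1}$ lie in $[0,\theta]$ and
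$\theta<\pi$. Thus $\phi_k=\operatorname{Re}(e^{-i\theta/2}\lambda_k)$ is
positive for $1\le k\le m+1$. Since $2\sigma_k\phi_k=\phi_{k-1}+\phi_{k+1}$,
such paths satisfy
\[
J(\xi)=\frac12\sum_{k=1}^m\phi_k\phi_{k+1}
\Big|\frac{\xi_{k+1}}{\phi_{k+1}}-\frac{\xi_k}{\phi_k}\Big|^2 ,
\]
which is positive unless $\xi=0$.
\end{proof}

Next we let $N+1$ translates of this motion start from the same disc. Put
$\beta=(\pi-\theta)/(m-2)$, and define a path $\delta$ by
\[
\delta_1=0,\qquad\delta_k=e^{-i(k-2)\beta}\quad(2\le k\le m).
\]
Then $\delta_0=e^{-i\theta}\delta_m=-1$. As $m\ge4$ and $\theta>0$, we have
\begin{equation}\label{delta}
\delta_0+\delta_2=0,\qquad
\delta_k\cdot\delta_{k+1}=\cos\beta>0\quad(2\le k\le m-1).
\end{equation}
For $0<r<1/2$ and $1\le k\le m$, let
\[
Z_k=\{t\delta_k+\lambda_k\xi:\ t\in\{0,\dots,N\},\ |\xi|\le r\}.
\]
So $Z_1$ is one disc, and each other $Z_k$ is a union of $N+1$ disjoint discs.
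On the disc centred at $t\delta_k$, define
\[
f_k(t\delta_k+\xi)=\frac{t^2}{2}\,\delta_k\cdot(\delta_{k-1}+\delta_{k+1})
+t(\delta_{k-1}+\delta_{k+1})\cdot\xi+\sigma_k|\xi|^2 .
\]
By \eqref{delta}, the formula for $f_1$ does not depend on $t$.

\begin{lemma}\label{lem:branch}
For small $r$, the function $\sum_{k=1}^m(f_k(z_k)-z_k\cdot z_{k+1})$ is
nonnegative on $Z_1\times\dots\times Z_m$. Its zeros are the paths
$t\delta+\xi\lambda$ with $t\in\{0,\dots,N\}$ and $|\xi|\le r$, and its gradient
vanishes there.
\end{lemma}

\begin{proof}
Write $z_k=t_k\delta_k+\xi_k$. When all $\xi_k$ are zero, the function equals
\[
\frac{\cos\beta}{2}\sum_{k=2}^{m-1}(t_k-t_{k+1})^2 .
\]
For small $r$ it is therefore positive unless $t_2=\dots=t_m$. In that case the
linear terms cancel and the function equals $J(\xi_1,\dots,\xi_m)$. Now apply
Lemma \ref{lem:lin}.
\end{proof}

Fix such an $r$. The relation \eqref{rel} will let us distinguish times only
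modulo $s$, so we need sets and potentials which are $s$-periodic in $k$. The
next lemma provides an $s$-periodic problem whose minimizers nevertheless
distinguish all $m$ times.

\begin{lemma}\label{lem:period}
There are an $m$-periodic sequence $(a_k)$ in $\C$ and an $s$-periodic sequence
of functions $q_k:\C\to\R$ with the following properties.
\begin{enumerate}
\item If $j\equiv k\pmod s$ and $j\not\equiv k\pmod m$, then $a_j\ne a_k$.
\item For $m$-periodic sequences with $w_k\in\{a_j:j\equiv k\pmod s\}$, the
quantity $Q_1(w)+\sum_{k=1}^mq_k(w_k)$ is nonnegative. It is zero exactly when
$w$ is a shift of $a$ by a multiple of $s$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $d=m/s$. If $d=1$, take $a_k=0$ and $q_k=0$. Suppose $d\ge2$, and let
$R_1$ be the matrix of the rotation by $\alpha$. For
$G=\left(\begin{smallmatrix}2&h\\0&1/2\end{smallmatrix}\right)$, the matrix
$M=R_1^{-s}G$ has determinant $1$ and trace
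$\frac52\cos(\theta/d)-h\sin(\theta/d)$. Choose $h$ so that this trace is
$2\cos(2\pi/d)$. Then some vector $a_1$ has exact period $d$ under $M$. For
$d=2$ take an eigenvector with eigenvalue $-1$, and for $d\ge3$ take any nonzero
vector.

The matrix $G$ is a product of two symmetric positive definite matrices.
Indeed, $G=B\Lambda B^{-1}$ with $\Lambda=\operatorname{diag}(2,1/2)$, so
$G=(BB^T)(B^{-T}\Lambda B^{-1})$. We can thus write $G=(R_1P_2R_1^{-1})P_1$ with
$P_1,P_2$ symmetric positive definite. Set $P_k=I$ for $3\le k\le s$, extend
$s$-periodically, and define $a_{k+1}=R_1^{-1}P_ka_k$. Since
\[
(R_1^{-1}P_s)\cdots(R_1^{-1}P_1)=M,
\]
the sequence $a$ is $m$-periodic and satisfies (1). Finally, put
\[
q_k(w)=\tfrac12\,w\cdot P_kw+\tfrac12\,R_1w\cdot P_{k-1}^{-1}R_1w-w\cdot R_1w .
\]
Then
\[
Q_1(w)+\sum_{k=1}^mq_k(w_k)
=\frac12\sum_{k=1}^m\big|P_k^{-1/2}(R_1w_{k+1}-P_kw_k)\big|^2 .
\]
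This vanishes exactly when $w$ obeys the recursion defining $a$, which gives
(2).
\end{proof}

We now place a small copy of $Z_k$ at $a_k$. For $\tau>0$,
$t\in\{0,\dots,N\}$ and $|\xi|\le r$, define the $m$-periodic sequence
\begin{equation}\label{model}
w^{t,\xi}_k=a_k+\tau e^{-i(k-1)\alpha}(t\delta_k+\lambda_k\xi).
\end{equation}
Let $\Delta_k$ be the set of all the points $w_k^{t,\xi}$. For
$\kappa\in\Z/s\Z$, let $Y_\kappa$ be the union of the $\Delta_k$ with
$1\le k\le m$ and $k\equiv\kappa\pmod s$. By Lemma \ref{lem:period}, this union
is disjoint for small $\tau$.

\begin{proposition}\label{prop:model}
For small $\tau$ there are functions $v_\kappa:Y_\kappa\to\R$, equal on each
disc of $\Delta_k$ to $(\sigma_k-\cos\alpha)|w|^2$ plus an affine function, such
that
\[
\cA_0(w):=Q_1(w)+\sum_{k=1}^mv_k(w_k)\ge0\qquad\text{on }Y_1\times\dots\times Y_m .
\]
The zeros of $\cA_0$ are the sequences \eqref{model} and their shifts by
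multiples of $s$. The gradient of $\cA_0$ vanishes at these points.
\end{proposition}

\begin{proof}
For a point $a_k+\tau\tilde w$ of $\Delta_k$, $1\le k\le m$, set
\[
v_k(a_k+\tau\tilde w)=q_k(a_k)-\tau\,\nabla_{w_k}Q_1(a)\cdot\tilde w
+\tau^2\Big(f_k\big(e^{i(k-1)\alpha}\tilde w\big)-\cos\alpha\,|\tilde w|^2\Big).
\]
Let $w_k\in\Delta_{j(k)}$, where $j(k)\equiv k\pmod s$. Then $\cA_0(w)$ is within
$O(\tau)$ of the quantity in Lemma \ref{lem:period} evaluated at $(a_{j(k)})_k$.
For small $\tau$ it is positive unless this sequence is a shift of $a$ by a
multiple of $s$. Such shifts preserve $\cA_0$, so we may assume $j(k)=k$.
Writing $w_k=a_k+\tau e^{-i(k-1)\alpha}z_k$ and expanding $Q_1$ about $a$ gives
\[
\cA_0(w)=\tau^2\sum_{k=1}^m\big(f_k(z_k)-z_k\cdot z_{k+1}\big).
\]
The assertions follow from Lemma \ref{lem:branch}.
\end{proof}

From now on $\tau$ is fixed, and $r_0$ is such that every $Y_\kappa$ lies in
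$\{|w|\le r_0\}$.

\subsection{A second order obstruction.}

We return to $\R^n=\C\times V$. Let $R_V$ be the restriction of $R$ to $V$,
regard $\lambda_k$ as a real $2\times2$ matrix, and put
\[
A_k=\lambda_k\oplus R_V^{k-1},\qquad S_k^*=2\sigma_kI\oplus(R_V+R_V^T).
\]
Note that $A_1=I$ and $\det A_2=1/(N+1)$. For symmetric matrices
$S=(S_1,\dots,S_m)$, define a symmetric operator on paths by
\[
(H_S\xi)_k=S_k\xi_k-\xi_{k-1}-\xi_{k+1},\qquad1\le k\le m .
\]
By Lemmas \ref{lem:Q} and \ref{lem:lin}, $H_{S^*}$ is positive semidefinite, and
its kernel consists of the paths $(A_k\xi_1)_k$.

Let $\mu$ be absolutely continuous with compact support, let $\gamma$ be a
solution for $\mu$, and take potentials $u_k$ from Theorem \ref{thm:dual}. By
Theorem \ref{thm:alex}, the quantity
\[
E(x)=\sum_{k=1}^m\tr\Big(A_k^T\big(\nabla^2u_k(x_k)-S_k^*\big)A_k\Big)
\]
is defined for $\gamma$-almost every path. The next lemma says that $E$ cannot
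be small along a graph carrying a fraction $1/N$ of the mass.

\begin{lemma}\label{lem:gap}
We have $E\ge0$ $\gamma$-almost everywhere. Moreover, there is $\eta>0$,
independent of $\mu$ and $\gamma$, with the following property. Suppose that the
density of $\mu$ is a positive constant on an open set $\Omega$, and that
$\gamma\ge\frac1NT_\sharp\mu$ for a Borel map $T=(I,T_2,\dots,T_m)$. Then
$E(T(x_1))\ge\eta$ for almost every $x_1\in\Omega$ with $T_2(x_1)\in\Omega$.
\end{lemma}

\begin{proof}
Call $x\in\operatorname{spt}\gamma$ regular if the expansions of Theorem
\ref{thm:alex} hold for each $u_k$ at $x_k$. This is true $\gamma$-almost
everywhere. At a regular $x$, put $S_k=\nabla^2u_k(x_k)$. The function
$\sum u_k-b$ has an interior minimum at $x$, so $H_S\ge0$. Let $A$ be the
$mn\times n$ matrix with blocks $A_k$. As $H_{S^*}A=0$, we have
\[
(H_SA)_k=(S_k-S_k^*)A_k,\qquad E(x)=\tr(A^TH_SA)\ge0 .
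\]

Suppose that $E(x)<\eta\le1$. The $A_k$ are invertible and $S_k\ge0$, so the
definition of $E$ bounds $\sum\tr S_k=\tr H_S$, and hence $\|H_S\|$, by a
constant. In the Hilbert--Schmidt norm, $|H_SA|^2\le\|H_S\|\tr(A^TH_SA)$.
Therefore $|S_k-S_k^*|\le C\sqrt\eta$.

Consider the equations $(H_S\xi)_k=0$, $2\le k\le m$, for the unknowns
$\xi_2,\dots,\xi_m$, with $\xi_1$ given. When $S=S^*$ their matrix is positive
definite and the solution is $\xi_k=A_k\xi_1$. We can thus fix $\eta$ so that,
whenever $E(x)<\eta$, the matrix is invertible and the solution
$\xi_k=B_k\xi_1$ satisfies $|\det B_2|<1/N$. If
$x+\xi\in\operatorname{spt}\gamma$ and $\xi\to0$, then \eqref{EL} and Theorem
\ref{thm:alex} give $H_S\xi=o(|\xi|)$. It follows that $|\xi|\le C|\xi_1|$ and
\begin{equation}\label{tangent}
\xi_2=B_2\xi_1+o(|\xi_1|).
\end{equation}

Now suppose the conclusion fails. By Lusin's theorem there is a compact set
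$K\subset\Omega$ of positive measure on which $T$ is continuous, $T$ takes
regular values, $T_2\in\Omega$ and $E\circ T<\eta$. Let $\mathcal B$ be a closed
ball shrinking to a density point of $K$. By \eqref{tangent},
\[
|T_2(K\cap\mathcal B)|\le(|\det B_2|+o(1))\,|\mathcal B| .
\]
On the other hand, the second marginal of $\gamma$ is $\mu$, so
$\mu(T_2(K\cap\mathcal B))\ge\frac1N\mu(K\cap\mathcal B)$. Both sets lie in
$\Omega$, and hence
\[
|T_2(K\cap\mathcal B)|\ge\Big(\frac1N-o(1)\Big)|\mathcal B| .
\]
This contradicts $|\det B_2|<1/N$.
\end{proof}

\subsection{Making the marginals equal.}

We now arrange copies of $Y_1,\dots,Y_s$ in one $F$-invariant set, in such a way
that $R$ carries the location of each copy to that of the next.

Let $C_0=1+m\max_\kappa\sup|v_\kappa|$. By Lemma \ref{lem:Q} there is $C_1$ such
that $Q(y)\le C_0$ implies $|y_j-y_k|\le C_1$ for all $j,k$. Set
$L_0=\nu_1s(C_1+2r_0)$. The sets below depend on a large parameter $L$.
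Constants $C$ are independent of $L$, and $O(\cdot)$ and $o(\cdot)$ refer to
$L\to\infty$.

Write points of $V$ as $\zeta=(\zeta^2,\dots,\zeta^l,\zeta')$, with
$\zeta^j\in\C$ and $\zeta'\in\R^{n-2l}$. Let
\[
V_L=\big\{\zeta\in V:\ \big||\zeta^j|-L\big|\le1\ \ (2\le j\le l),\ \ |\zeta'|\le1\big\};
\]
this is a single point when $n=2$. For $\zeta\in V_L$ and $g\in\C$ with $|g|=1$,
define
\[
\omega(g,\zeta)=g^{\nu_1}\prod_{j=2}^l\Big(\frac{\zeta^j}{|\zeta^j|}\Big)^{\nu_j},
\]
and let
\[
U=\big\{(g(L_0+w),\zeta):\ \zeta\in V_L,\ |g|=1,\ \omega(g,\zeta)^s=1,\ |w|\le r_0\big\}.
\]
For fixed $\zeta$ there are $\nu_1s$ admissible values of $g$, equally spaced on
the circle. Their mutual distances are at least $4/(\nu_1s)$, so each point of
$U$ has unique coordinates $(g,w,\zeta)$. Locally $g$ is a smooth function of
$\zeta$ whose first and second derivatives are $O(1/L)$.

The \emph{class} of a point of $U$ is the element $\kappa\in\Z/s\Z$ with
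$\omega(g,\zeta)=e^{2\pi ip(\kappa-1)/m}$. By \eqref{rel}, the map $R$ preserves
$U$ and the coordinate $w$, and raises the class by one. Hence $F$ preserves the
class.

Let $W$ be the set of points of $U$ with $w\in Y_\kappa$, where $\kappa$ is the
class of the point. It is the disjoint union of the compact $F$-invariant sets
\[
W_k=\{\text{points of class }k\text{ with }w\in\Delta_k\},\qquad1\le k\le m .
\]
Define $v=v_\kappa(w)$ on $W$ and $v=0$ elsewhere, and put
\[
u^*(x)=x\cdot Rx+v(x),\qquad
\cA(x)=\sum_{k=1}^mu^*(x_k)-b(x)=Q(y)+\sum_{k=1}^mv(x_k).
\]
Since $u^*$ is $F$-invariant, $\cA$ is invariant under shifts of paths.
Derivatives of $u^*$ on $W$ are computed from its smooth local expressions.
Proposition \ref{prop:model} and the bounds on $g$ give
\begin{equation}\label{hess}
|\nabla v|\le C,\qquad\nabla^2u^*=S_k^*+O(1/L)\qquad\text{on }W_k .
\end{equation}

\begin{lemma}\label{lem:comp}
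The sets $W_k$ have equal volume. There is a measure on $W^m$, concentrated on
$\{\cA=0\}$, all of whose marginals are Lebesgue measure on $W$.
\end{lemma}

\begin{proof}
Consider the paths
\begin{equation}\label{paths}
x_k=R^{k-1}\big(g(L_0+w_k^{t,\xi}),\zeta\big),\qquad\omega(g,\zeta)=1 .
\end{equation}
They satisfy $x_k\in W_k$ and $\cA(x)=\cA_0(w^{t,\xi})=0$. Fix $t$ and
$2\le k\le m$. The map $x_1\mapsto x_k$ is a bijection from $W_1$ onto the part
of $W_k$ belonging to the $t$-th disc of $\Delta_k$. It rotates $\zeta$, and on
each disc of a slice $\{\zeta=\text{const}\}$ it is affine with linear part
$\lambda_k$. By Fubini's theorem it multiplies volumes by $1/(N+1)$. In
particular $|W_k|=|W_1|$.

Distribute $x_1$ according to Lebesgue measure on $W_1$, and give each $t$ the
weight $1/(N+1)$. Then $x_k$, and likewise $x_{k+m}=Fx_k$, is distributed
according to Lebesgue measure on $W_k$. The sum of the shifts of this measure by
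$0,\dots,m-1$ has the required properties.
\end{proof}

We shall test the Hessians of the potentials against cutoffs which are constant
along the paths \eqref{paths}. Fix smooth functions $\chi',\chi''$ with values in
$[0,1]$, not identically zero, and compactly supported in $\{|\xi|<r\}$ and in
$(-1,1)^{l-1}\times\{|\zeta'|<1\}$ respectively. At a point of $W_k$ with
$w=w_k^{t,\xi}$, set
\[
\chi_k=\chi'(\xi)\,\chi''\big(|\zeta^2|-L,\dots,|\zeta^l|-L,\zeta'\big),
\]
and let $\chi_k=0$ outside $W_k$. These functions are smooth, are supported in
the interior of $W_k$, and satisfy $|\nabla\chi_k|\le C$. By the change of
variables in the last proof, the number
\begin{equation}\label{IL}
I_L=\frac1{|W_1|}\int\chi_k\,dx
\end{equation}
does not depend on $k$. Polar coordinates in each $\zeta^j$ show that it has a
positive limit as $L\to\infty$.

\begin{lemma}\label{lem:near}
For large $L$ we have $\cA\ge-C/L$ on $W^m$. Uniformly over the paths $x\in W^m$
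with $\cA(x)\le L^{-1/2}$, and for $1\le k\le m$,
\begin{equation}\label{near}
x_{k-1}+x_{k+1}-\nabla u^*(x_k)=o(1),\qquad\chi_k(x_k)-\chi_1(x_1)=o(1).
\end{equation}
\end{lemma}

\begin{proof}
We may assume $\cA(x)\le1$. Then $Q(y)\le C_0$, so $|y_k-y_1|\le C_1$. Let
$(g_k,w_k,\zeta_k)$ be the coordinates of $y_k\in U$. We have
\[
|g_k-g_1|\le\frac{C_1+2r_0}{L_0}=\frac1{\nu_1s},\qquad
\frac{\zeta_k^j}{|\zeta_k^j|}-\frac{\zeta_1^j}{|\zeta_1^j|}=O(1/L).
\]
The $s$-th roots of unity $\omega(g_k,\zeta_k)$ and $\omega(g_1,\zeta_1)$ thus
differ by at most $1/s+O(1/L)$, and so they are equal. It follows that
$(g_k/g_1)^{\nu_1}=1+O(1/L)$. Together with the bound on $|g_k-g_1|$, this gives
$g_k=g_1+O(1/L)$.

As all the $y_k$ have the same class, the class of $x_k$ increases by one at each
step. Shift the path so that $x_1$ has class $1$. Then $w_k\in Y_k$. The form
$Q_1$ is invariant under rotations and under addition of constants, so
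\[
\cA(x)=\cA_0(w)+Q_V(\zeta)+O(1/L).
\]
This proves the lower bound. Since the derivatives of $v$ along $V$ are $O(1/L)$,
we obtain in the same way
\[
|\nabla\cA(x)|\le|\nabla\cA_0(w)|+|\nabla Q_V(\zeta)|+O(1/L).
\]

If $\cA(x)\le L^{-1/2}$, then $\cA_0(w)$ and $Q_V(\zeta)$ are both $o(1)$. Hence
$\zeta_k-\zeta_1=o(1)$. By compactness and Proposition \ref{prop:model}, after a
further shift by a multiple of $s$ we have $w=w^{t,\xi}+o(1)$ for some $t,\xi$.
Therefore $\nabla\cA(x)=o(1)$. This is the first assertion in \eqref{near}, and
it is unaffected by shifts.

The shifted path satisfies $x_k\in W_k$ for all $k$. If the total shift is a
multiple of $m$, the second assertion follows from the definition of $\chi_k$.
Otherwise the original path has $x_k\notin W_k$ for every $k$, and all the
$\chi_k(x_k)$ are zero.
\end{proof}

\subsection{Connected domains.}

Let $r_1=1+C_1+\max_U|x|$ and $r_2=r_1/\varepsilon$, and let $\mathcal S$ be the
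shell $\{r_1\le|x|<r_2\}$. The following proposition allows an arbitrary small
density to be added to $W\cup\mathcal S$.

\begin{proposition}\label{prop:stable}
For all large $L$ the following holds. Let $\mu$ be an absolutely continuous
measure on $\{|x|<r_2\}$ with density $1/|W_1|$ on $W\cup\mathcal S$ and with
mass at most $1/(Lr_2^2)$ elsewhere. Then no solution for $\mu$ is concentrated
on a union of $N$ graphs.
\end{proposition}

\begin{proof}
Let $\gamma$ be a solution, with potentials $u_k$. All the estimates below are
uniform in $\mu$ and $\gamma$.

\smallskip
\emph{Step 1: most paths meeting $W$ satisfy \eqref{near}.}
The plan $\gamma$ minimizes $\int\cA$ over $\Pi(\mu,\dots,\mu)$. As a competitor,
take the measure of Lemma \ref{lem:comp} divided by $|W_1|$ on $W$, the paths
$(R^{k-1}x_1)_k$ on $\mathcal S$, and the tuples $(x_1,\dots,x_1)$ for the
remaining mass. The first two parts have $\cA=0$ and the third has
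$\cA\le Cr_2^2$. Thus $\int\cA\,d\gamma\le C/L$.

Let $\cP$ be the set of paths with a point in $W$. Then $\gamma(\cP)\le m^2$, and
$\cA=Q\ge0$ outside $\cP$. The paths in $\cP$ are of three kinds.
\begin{itemize}
\item Those with a point outside $W\cup\mathcal S$ have total mass at most $m/L$
and satisfy $\cA\ge-C_0$.
\item Those with a point in $\mathcal S$ have $|y_j-y_k|>C_1$ for some $j,k$, and
so $\cA>1$.
\item Those in $W^m$ satisfy $\cA\ge-C/L$ by Lemma \ref{lem:near}.
\end{itemize}
It follows that $\int_{\cP}|\cA|\,d\gamma\le C/L$ and
$\int_{\cP}Q\,d\gamma\le C$. Apart from a set of mass $O(L^{-1/2})$, the paths in
$\cP$ therefore lie in $W^m$ and have $\cA\le L^{-1/2}$. These paths satisfy
\eqref{near}.

Put $\chi(x)=\min_k\chi_k(x_k)$, and for $x_k\in W$ put
$e_k=x_{k-1}+x_{k+1}-\nabla u^*(x_k)$. By Lemma \ref{lem:Q} and \eqref{hess}, we
have $|e_k|\le C(1+Q(y)^{1/2})$. Using the Cauchy--Schwarz inequality on the
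exceptional set, we conclude that
\begin{equation}\label{step1}
\int_{\{x_k\in W\}}|e_k|\,d\gamma=o(1),\qquad
\int\big(\chi_1(x_1)-\chi(x)\big)\,d\gamma=o(1).
\end{equation}

\smallskip
\emph{Step 2: $E$ is small on average.}
The singular part of the Hessian of $u_k$ is positive semidefinite, and $\mu$ has
constant density near the support of $\chi_k$. Hence
\[
\int\chi_k\tr(A_k^T\nabla^2u_kA_k)\,d\mu
\le-\int\nabla\chi_k\cdot A_kA_k^T\nabla u_k\,d\mu .
\]
By \eqref{EL}, $\nabla u_k(x_k)=\nabla u^*(x_k)+e_k$ for $\gamma$-almost every
path with $x_k\in W$. By \eqref{step1}, we may therefore replace $u_k$ by $u^*$
on the right at the price of $o(1)$. Integrating by parts again and using
\eqref{hess} and \eqref{IL}, we get
\[
\int\chi_k\tr(A_k^T\nabla^2u_kA_k)\,d\mu\le I_L\tr(A_k^TS_k^*A_k)+o(1).
\]
Now $\chi(x)\le\chi_k(x_k)$ and $\nabla^2u_k\ge0$. Summing over $k$ and using
\eqref{step1} once more gives
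\begin{equation}\label{step2}
\int\chi E\,d\gamma\le\Big(I_L-\int\chi\,d\gamma\Big)
\sum_{k=1}^m\tr(A_k^TS_k^*A_k)+o(1)=o(1).
\end{equation}

\smallskip
\emph{Step 3: conclusion.}
Suppose $\gamma$ is concentrated on $N$ graphs. The restriction of $\gamma$ to the
$j$-th graph has first marginal $h_j\mu$, where $\sum_jh_j\ge1$ almost everywhere.
At each $x_1$ select the first graph with $h_j(x_1)\ge1/N$. This gives a Borel map
$T$ with $\gamma\ge\frac1NT_\sharp\mu$. Apply Lemma \ref{lem:gap} with $\Omega$
the interior of $W$, noting that $\chi(x)>0$ forces $x_1,x_2\in\Omega$. We obtain
\[
\int\chi E\,d\gamma\ge\frac\eta N\int\chi\circ T\,d\mu
\ge\frac\eta N\,I_L-\eta\int\big(\chi_1(x_1)-\chi(x)\big)\,d\gamma
=\frac\eta N\,I_L-o(1).
\]
Since $I_L$ has a positive limit, this contradicts \eqref{step2} for large $L$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix $L$ as in Proposition \ref{prop:stable}. Let $\Gamma$ be the group of
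rotations $\operatorname{diag}(g_1,\dots,g_l,I)$ with $|g_j|=1$ and
$\prod_jg_j^{\nu_j}=1$. It is a compact Lie group of dimension $l-1$ which
contains $F$ and preserves $W$.

The set $W$ has finitely many components, being a finite union of disc bundles
over finite coverings of $V_L$. Choose a ray from the origin through each
component, and let $\mathcal C$ be the union of the images of these rays under
$\Gamma$. It is a smooth image of a manifold of dimension $l<n$, so
$|\mathcal C|=0$. The set
\[
\Sigma=W\cup\mathcal C\cup\{|x|\ge r_1\}
\]
is closed, connected and $\Gamma$-invariant.

For small $\epsilon'>0$, take a smooth function $h:\R^n\to[0,1]$ which equals $1$
on $\Sigma$ and vanishes at distance $\epsilon'$ or more from $\Sigma$. By
averaging we may assume that $h$ is $\Gamma$-invariant. Choose a regular value
$h_0\in(0,1)$, and let $D'$ be the component of $\{h>h_0\}$ containing $\Sigma$.
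Then $D=D'\cap\{|x|<r_2\}$ is $\Gamma$-invariant, has smooth boundary and
contains $W\cup\mathcal S$. It is connected, since the parts of a curve in $D'$
lying far out can be projected radially into $\mathcal S$.

As $\epsilon'\to0$, the volume of $D\setminus(W\cup\mathcal S)$ tends to zero.
For small $\epsilon'$, Proposition \ref{prop:stable} therefore applies to the
density $\mathbf 1_D/|W_1|$. For the same reason it applies to the smooth
positive density $(h+\epsilon'(1-h))/|W_1|$ on $\{|x|<r_2\}$. The cost is
homogeneous, so we may dilate by $1/r_2$ and normalize the mass. This proves both
assertions.
\end{proof}

For a planar rotation, $p(F)=0$ if $\theta/2\pi$ is irrational, and $p(F)=p$ if
$\theta/2\pi=p/q$ in lowest terms. Theorems \ref{thm:monge} and \ref{thm:main}
then take the following form.

\begin{corollary}
Let $m\ge4$ and let $F$ be the rotation of $\R^2$ by $\theta\in(0,\pi)$. The
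following are equivalent.
\begin{enumerate}
\item Either $\theta/2\pi$ is irrational, or $m$ divides its numerator in lowest
terms.
\item For every compactly supported $F$-invariant measure, the solution is unique
and of Monge type.
\item For every bounded, connected, $F$-invariant domain with smooth boundary, the
uniform measure admits a Monge solution.
\end{enumerate}
\end{corollary}

\begin{remark}
The dependence on the number of time steps is not monotone. Among $m\ge4$, the
conditions above hold only for $m=5$ when $\theta=10\pi/11$, and never when
$\theta=2\pi/q$ with $q\ge3$. In higher dimensions the failure does not require a
rational angle. A rotation of $\R^4$ with $2\theta_1+\theta_2=2\pi$ has $p(F)=1$,
even if both angles are irrational multiples of $\pi$.
\end{remark}

\begin{remark}
The bound $m\ge4$ in Theorem \ref{thm:main}, which gave $\cos\beta>0$ in
\eqref{delta}, cannot be lowered. For $m=3$ and $F+F^T>0$ the cost is twisted on
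splitting sets \cite[Section 1]{PV1}. Every absolutely continuous marginal then
has a unique solution, of Monge type \cite{KP}, regardless of $p(F)$.
\end{remark}

\end{document}
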